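# Sharp Lebesgue Exponents for the Lipschitz Stability of Elliptic Impulse Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask in which Lebesgue norm the right-hand side of the elliptic quasi-variational inequality of impulse control has to be measured if the minimal and maximal solutions are to depend Lipschitz continuously on it for all intervention costs, including a vanishing fixed cost. The answer is neither the exponent $d/2$ of the obstacle problem nor the exponent $d$ of the Aleksandrov–Krylov estimate. In every dimension $d\ge2$, the critical exponent is $\max(3/2,d-1)$. Above it, both solution maps are globally Lipschitz continuous from $L^q$ into $L^\infty$, with a constant that does not depend on the costs. Below it, even a local estimate into $L^1$ fails for smooth data. The critical exponent itself is excluded for $d=2$ and included for $d=3$, so that stability with respect to $L^2$ holds precisely up to dimension three. As consequences, we obtain the Hadamard directional differentiability and the complete continuity of the maximal solution map on the whole nonnegative cone of $L^q$.

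## 1. Introduction and summary of results

This paper deals with the quasi-variational inequality (QVI) of impulse control [4],

$$
y\in H_0^1(\Omega),\quad 0\le y\le\Theta(y),\quad \langle-\Delta y+f(y)-u,z-y\rangle\ge0\quad\forall z\in H_0^1(\Omega),\ z\le\Theta(y), \tag{Q}
$$

in which the obstacle is

$$
\Theta(y)(x):=\kappa+\operatorname*{ess\,inf}_{0\le\xi\in\mathbb R^d,\ x+\xi\in\Omega}\big(c_0(\xi)+y(x+\xi)\big).
$$

Here, $\Omega\subset\mathbb R^d$ is bounded and open, $\kappa\ge0$ is the fixed cost of an intervention, $c_0\ge0$ is a measurable variable cost, and $u\ge0$. The precise assumptions are listed in subsection 2.1. The problem (Q) may have many solutions, but it always has a smallest one, $m(u)$, and a largest one, $M(u)$.

Christof and Wachsmuth [6, Theorem 6.6] proved in this generality that $m$ and $M$ are locally Lipschitz continuous, and that $M$ is Hadamard directionally differentiable. Their argument compares multiples of solutions. It therefore requires $u$ to be bounded away from zero and measures perturbations in $L^\infty(\Omega)$. For the obstacle problem, in contrast, every $L^q$-norm with $q>d/2$ can be used. This suggests the following question: *for which $q$ is there a constant $C$, independent of the costs, such that*

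$$
\|m(u)-m(v)\|_{L^\infty(\Omega)}+\|M(u)-M(v)\|_{L^\infty(\Omega)}\le C\|u-v\|_{L^q(\Omega)}\qquad\forall u,v\ge0\,? \tag{1.1}
$$

The case $q=2$ is the one that matters most in optimal control.

The literature on QVIs does not seem to address this question. The continuity result of [1] also works in $L^\infty$ and covers (Q) for $d=1$. The energy-space estimates of [2] need a completely continuous obstacle map with a small Lipschitz constant, which $\Theta$ in general is not. For $\kappa>0$, contraction arguments like that of [12] are available, but their constants degenerate as $\kappa\to0$.

The closest results come from the theory of Aleksandrov estimates. The estimate (1.1) amounts to a bound on the occupation density of a Brownian motion that is pushed by an arbitrary componentwise nondecreasing process. Krylov's estimate for semimartingales [13] provides such a bound with $q=d$. Exponents below $d$ are known when the drift is absent or satisfies a Lebesgue or Morrey bound [7, 10, 14], and [3] determines the sharp exponent for planar uniformly elliptic operators. In (Q), the drift is singular and only its direction is restricted. Our estimates are thus also related to the higher integrability of cone-valued fields under differential constraints [11]. There, however, the cone has to avoid the wave cone of the constraint, which ours does not.

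We prove the following.

- **(Global Lipschitz continuity)** The estimate (1.1) holds with $C=C(d,q)\operatorname{diam}(\Omega)^{2-d/q}$ if
$$
q>\tfrac32\ \text{ for } d=2,\qquad q\ge2\ \text{ for } d=3,\qquad q>d-1\ \text{ for } d\ge4. \tag{1.2}
$$
(See Theorem 5.2.)

- **(Optimality of the exponents)** If $q\le3/2$ or $q<d-1$, then (1.1) is false. It fails even locally at a smooth positive $u$, with the $L^1$-norm on the left, for a ball, a linear $f$, and proportional costs. (See Proposition 6.1 and Theorem 6.2.)

- **(Hadamard directional differentiability)** Under (1.2), $M$ is Hadamard directionally differentiable with respect to $L^q$-perturbations at every $u\ge0$, with derivatives in $L^\infty(\Omega)$. (See Corollary 5.3.)

- **(Complete continuity)** Under (1.2), $M$ maps weakly convergent sequences in $L^q_+(\Omega)$ to strongly convergent sequences in $H_0^1(\Omega)$. (See Corollary 5.4.)

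The only case that we leave undecided is the endpoint $q=d-1$ for $d\ge4$.

The two thresholds correspond to two strategies of the controller. The first returns the process to one point whenever this is possible, which produces the singularity of a reentrant corner. The second steers the process through a thin tube along the diagonal. The main work is to show that no other strategy forces a larger exponent.

### Content of the remaining sections

Section 2 fixes the setting and introduces monotone barriers and their dual objects. Section 3 establishes the existence of barriers for $d=2$ and $d\ge4$ by complex analysis. Section 4 treats $d=3$, where we construct a null Lagrangian adapted to the octant. Section 5 contains the results on $m$ and $M$, and section 6 the counterexamples.

## 2. Preliminaries

### 2.1. Notation and standing assumptions

Throughout, $d\ge2$ and $1<q<\infty$, and $q'$ is the conjugate exponent. (By Hölder's inequality, the validity of (1.1) passes to larger $q$ and its failure to smaller $q$.) The set $\Omega$ is nonempty, open, and bounded, $\kappa\ge0$, and $c_0\colon\mathbb R^d\to[0,\infty)$ is measurable. The function $f\colon\mathbb R\to\mathbb R$ is nondecreasing, convex, and globally Lipschitz continuous with $f(0)=0$. The right-hand side $u$ belongs to the nonnegative cone $H^{-1}_+(\Omega)$.

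Inequalities between vectors are componentwise. We put $\mathbf 1:=(1,\dots,1)$ and $\ell(x):=\mathbf 1\cdot x$, and write $B_R$ for the open ball of radius $R$ around the origin. The fundamental solution with $\Delta N=\delta_0$ is denoted by $N$. A function $\phi$ on a ball is called *monotone* if $\nabla\phi\ge0$ in the sense of distributions.

For $z\in L^2_+(\Omega)$, let $T_u(z)\in H^1_0(\Omega)$ be the solution of the variational inequality in (Q) with the fixed obstacle $\Theta(z)$. We use the following facts from [6, Theorem 2.4, Lemmas 6.3 and 6.4, Theorem 6.5].

**Proposition 2.1 (known properties of (Q)).** *The map $T_u\colon L^2_+(\Omega)\to L^2_+(\Omega)$ is well defined and nondecreasing, and its fixed points are the solutions of (Q). If $z\le T_u(z)$, then $z\le M(u)$, and if $z\ge T_u(z)$, then $z\ge m(u)$. The map $M$ is pointwise a.e. concave on $H^{-1}_+(\Omega)$. If $u,u+\tau_0h\in H^{-1}_+(\Omega)$ for some $\tau_0>0$, then $(M(u+\tau_nh)-M(u))/\tau_n$ has an a.e. limit in $(-\infty,\infty]$ which is the same for all $\tau_n\to0^+$.*

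Testing (Q) with $0$ and with $y-\varphi$, $\varphi\ge0$, shows that every solution satisfies

$$
\|\nabla y\|_{L^2}^2\le\langle u,y\rangle,\qquad-\Delta y+f(y)\le u. \tag{2.1}
$$

### 2.2. Monotone barriers via duality

We will derive (1.1) from the existence of bounded monotone functions with a prescribed lower bound on the Laplacian. The dual objects are smooth versions of the occupation measures used in singular control, cf. [15].

**Definition 2.2 (admissible exponents).** Let $\mathcal G_R$ be the set of all $0\le G\in C_c^\infty(B_R)$ for which there is a field $0\le J\in C_c^\infty(B_R)^d$ such that

$$
\mu:=\operatorname{div}J-\Delta G\quad\text{satisfies}\quad\|\mu\|_{L^1}\le1.
$$

We call $q$ *admissible* if $\mathcal G_1$ is bounded in $L^{q'}$.

The scaling $G\mapsto R^{2-d}G(\cdot/R)$ maps $\mathcal G_1$ onto $\mathcal G_R$ and multiplies the $L^{q'}$-norm by $R^{2-d/q}$. For $G\in\mathcal G_1$, we have

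$$
\int J_i\,dx=-\int x_i\mu\,dx\le1,\qquad G=\sum_{i=1}^d\partial_iN*J_i-N*\mu. \tag{2.2}
$$

As $N$ and $\nabla N$ are locally integrable, (2.2) and the Kolmogorov–Riesz theorem show that each $\mathcal G_R$ is relatively compact in $L^1$.

**Lemma 2.3 (duality).**

(i) *Suppose that there are $R,C>0$ such that, for every $0\le h\in C_c^\infty(B_R)$, there is a monotone $\phi\in L^\infty(B_R)$ with $\Delta\phi\ge h$ and $\|\phi\|_{L^\infty}\le C\|h\|_{L^q}$. Then $q$ is admissible.*

(ii) *Let $q$ be admissible, $\overline\Omega\subset B_R$, $h\in L^q(\Omega)$, and*
$$
a>\rho(h):=\sup_{G\in\mathcal G_{2R}}\int_\Omega Gh\,dx\ \ge 0.
$$
*Then there is a monotone $\phi\in C(\overline B_R)\cap H^1(\Omega)$ with $|\phi|\le a$ and $\Delta\phi\ge h$ in $\Omega$. If $h\in C_c(\Omega)$, then $\phi$ can be chosen smooth.*

*Proof.* In the situation of (i), every $G\in\mathcal G_R$ satisfies

$$
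\int Gh\le\int\phi\,\Delta G=\int\phi\operatorname{div}J-\int\phi\mu\le C\|h\|_{L^q}.
$$

Hence $\|G\|_{L^{q'}}\le C$.

For (ii), let first $h\in C_c(\Omega)$. If no smooth $\phi$ exists, then the subspace $\{(\Delta\phi,\nabla\phi,\phi)\mid\phi\in C^\infty(\mathbb R^d)\}$ of $C(\overline B_R)^{d+2}$ misses the open convex set $\{(\alpha,\beta,\gamma)\mid\alpha>h,\ \beta>0,\ |\gamma|<a\}$. Separation yields a nonzero tuple $(G,J,\mu)$ of measures on $\overline B_R$ that vanishes on the first set and is positive on the second. Consequently,

$$
G\ge0,\qquad J\ge0,\qquad\operatorname{div}J-\Delta G=\mu\ \text{ in }\mathbb R^d,\qquad\int h\,dG\ge a\|\mu\|.
$$

If $\mu=0$, then testing the equation with $\sum_ie^{x_i}$ gives $G=0$ and $J=0$. We may thus assume $\|\mu\|=1$. Small-scale mollifications of $G$ then belong to $\mathcal G_{2R}$, and we obtain the contradiction $\rho(h)\ge a$.

The functional $\rho$ is subadditive and bounded by $C\|\cdot\|_{L^q}$. A general $h$ can therefore be written as $\sum_kh_k$ with $h_k\in C_c(\Omega)$, $\sum_k\|h_k\|_{L^q}<\infty$, and $\sum_k\rho(h_k)<a$. Choose $a_k>\rho(h_k)$ with $\sum_ka_k\le a$, and let $\phi_k$ be the associated smooth functions. Take $\eta\in C_c^\infty(B_R)$ with $\eta=1$ on $\Omega$. Testing $\Delta\phi_k\ge h_k$, which holds on $B_R$, with $\eta^2(\phi_k+a_k)$ gives $\|\nabla\phi_k\|_{L^2(\Omega)}\le C(a_k+\|h_k\|_{L^1})$. Thus $\phi:=\sum_k\phi_k$ has all the required properties. ∎

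## 3. Admissible exponents for $d\neq3$ via complex powers

In the plane, $G$ is the real part of a function whose $\bar\partial$-derivative is essentially $J$. The function takes values in a half-plane and $J$ in a quadrant. We exploit this by taking a fractional power, as in the classical proofs of the theorems of Kolmogorov and Smirnov on conjugate functions [8]. Let $\mathcal Q_r$ be the grid of cubes $r(k+[0,1)^d)$, $k\in\mathbb Z^d$.

**Lemma 3.1 (nonconcentration of $J$).** *Let $1<p<3/2$ and $0<\varepsilon<1$. There is a constant $C$ such that all $G\in\mathcal G_1$ with associated field $J$ satisfy*

$$
\sum_{Q\in\mathcal Q_r}\Big(\int_QJ_i\,dx\Big)^p\le Cr^{p-1-\varepsilon}\qquad\forall r\in(0,1],\ i=1,\dots,d.
$$

*Proof.* Integrating out all variables except $x_i$ and one other turns $G$ and the two corresponding components of $J$ into a planar pair as in Definition 2.2. Since $t\mapsto t^p$ is superadditive, the sum can only increase. We may therefore assume $d=2$.

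Identify $\mathbb R^2$ with $\mathbb C$ and $J$ with $J_1+\mathrm iJ_2$. The operator $\mathcal D:=\partial_1+\mathrm i\partial_2$ has the fundamental solution $E(z)=1/(2\pi z)=\partial_1N-\mathrm i\partial_2N$. Define the smooth functions

$$
V:=N*\mu,\qquad g:=1+E*J-V.
$$

By (2.2) and Young's inequality,

$$
\operatorname{Re}g=1+G\ge1,\qquad\mathcal D(g+V)=J,\qquad\|g\|_{L^{3/2}(B_6)}+\|\nabla V\|_{L^{3/2}(B_6)}\le C.
$$

Choose $0\le\eta\in C_c^\infty(B_6)$ with $\eta=1$ on $B_5$, and put $F:=\eta g^p$ with the principal branch. Then

$$
\mathcal DF=p\eta g^{p-1}J+Z,\qquad Z:=g^p\mathcal D\eta-p\eta g^{p-1}\mathcal DV.
$$

Since $p\le3/2$ and $3(p-1)\le3/2$, Hölder's inequality gives $\|Z\|_{L^1}\le C$.

Wherever $J\ne0$, the argument of $e^{-\mathrm i\pi/4}g^{p-1}J$ is at most

$$
\alpha:=\frac\pi4+(p-1)\frac\pi2<\frac\pi2
$$

in modulus. From $\int\mathcal DF=0$, we therefore get $\cos\alpha\int p\eta|g^{p-1}J|\le\|Z\|_{L^1}$, and so $\|\mathcal DF\|_{L^1}\le C$. Now $F=E*\mathcal DF$, and $\|E(\cdot-\xi)-E\|_{L^1(B_9)}\le C|\xi|^{1-\varepsilon}$ for $|\xi|\le2$. Hence

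$$
\|g^p(\cdot-\xi)-g^p\|_{L^1(B_3)}\le C|\xi|^{1-\varepsilon}.
$$

For $a,b$ in the open right half-plane, we have $|a-b|^p\le C|a^p-b^p|$. Indeed, with $z_t:=b+t(a-b)$,

$$
a^p-b^p=p(a-b)\int_0^1z_t^{p-1}\,dt.
$$

Here $\operatorname{Re}z_t^{p-1}\ge|z_t|^{p-1}/\sqrt2$, and $|z_t|\ge|a-b|/4$ outside an interval of length at most $1/2$. Using also the bound on $\nabla V$, we conclude that

$$
\|(g+V)(\cdot-\xi)-(g+V)\|^p_{L^p(B_3)}\le C|\xi|^{1-\varepsilon}\qquad\forall|\xi|\le2. \tag{3.1}
$$

Finally, let $0\le\chi\in C_c^\infty(B_2)$ equal one on $[-1,1]^2$, and set $\chi_r:=\chi(\cdot/r)$. The function $\chi_r*J=(\mathcal D\chi_r)*(g+V)$ is supported in $B_3$, and its modulus is at least $\int_QJ_i$ on each $Q\in\mathcal Q_r$. Since $\int\mathcal D\chi_r=0$ and $\|\mathcal D\chi_r\|_{L^1}=Cr$, (3.1) yields

$$
r^2\sum_{Q\in\mathcal Q_r}\Big(\int_QJ_i\Big)^p\le\|\chi_r*J\|_{L^p(B_3)}^p\le Cr^{p+1-\varepsilon}.\qquad∎
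$$

**Proposition 3.2 (admissible exponents for $d\ne3$).** *Every $q>\max(3d/4,d-1)$ is admissible. In particular, this applies to $q>3/2$ if $d=2$ and to $q>d-1$ if $d\ge4$.*

*Proof.* We estimate the terms in (2.2). As $q>d/2$, the function $N*\mu$ is bounded in $L^{q'}(B_1)$. For $x\in B_1$,

$$
|\partial_iN*J_i|(x)\le C+C\sum_{r\in\{1,1/2,1/4,\dots\}}r^{1-d}\int_{x+B_r}J_i.
$$

The ball $x+B_r$ is covered by the cube of $\mathcal Q_r$ containing $x$ and its neighbors. For $1<p<3/2$ with $p\le q'$, the $L^{q'}$-norm of the summand is thus at most

$$
Cr^{1-d/q}\Big(\sum_{Q}\Big(\int_QJ_i\Big)^{q'}\Big)^{1/q'}\le Cr^{1-d/q}\Big(\sum_{Q}\Big(\int_QJ_i\Big)^{p}\Big)^{1/p}\le Cr^{2-d/q-(1+\varepsilon)/p}.
$$

If $q>3$, take $p=q'$. The exponent of $r$ then tends to $1-(d-1)/q>0$ as $\varepsilon\to0$. If $q\le3$, it tends to $4/3-d/q>0$ as $p\to3/2$ and $\varepsilon\to0$. In both cases the series converges for a suitable choice of $p$ and $\varepsilon$. ∎

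## 4. Admissibility of $q=2$ for $d=3$ via a null Lagrangian

For $d=3$, Proposition 3.2 only gives $q>9/4$. To reach $q=2$, we construct barriers from an equation with a gradient constraint on the torus $\mathbb T^3=\mathbb R^3/\mathbb Z^3$. This requires a substitute for the identity $\int|D^2w|^2=\int(\Delta w)^2$ that ignores the set where the constraint is active.

### 4.1. A weighted Hessian estimate

All matrices below are of size $3\times3$ and, unless stated otherwise, symmetric. We use the Frobenius norm and product and set

$$
\sigma_2(Y):=\tfrac12\big((\operatorname{tr}Y)^2-|Y|^2\big)=\operatorname{tr}\operatorname{cof}Y,\qquad\Gamma:=\{A\mid\operatorname{tr}A>\sqrt2\,|A|\}.
$$

The open convex cone $\Gamma$ contains $I$ and consists of positive definite matrices. It is the interior of the dual of the second Gårding cone, cf. [11, section 3]. The special behavior of harmonic Hessians in three dimensions that we use next is familiar from the work of Lewy [16].

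**Lemma 4.1 (properties of $\Gamma$).**

(i) *For $A$ in a compact subset of $\Gamma$ and all $X$, we have $A:\operatorname{cof}X\le C(\operatorname{tr}X)^2-c|X|^2$ with uniform constants $C,c>0$.*

(ii) *If $\sigma_2(Y)<0$, then $A:Y>0$ for some $A\in\Gamma$.*

*Proof.* Write $Y=y_0I/\sqrt3+Y^\circ$ with $Y^\circ$ trace-free, and similarly for $A$. Then $\sigma_2(Y)=y_0^2-|Y^\circ|^2/2$, and $A\in\Gamma$ if and only if $a_0>\sqrt2|A^\circ|$. For (ii), take $A^\circ=Y^\circ/|Y^\circ|$ and $a_0$ slightly larger than $\sqrt2$.

For (i), let first $X\ne0$ be trace-free and $Y:=-\operatorname{cof}X$. Then $\operatorname{tr}Y=|X|^2/2>0$ and $\sigma_2(Y)=\det X\operatorname{tr}X=0$. Hence $|Y^\circ|=\sqrt2y_0$ and

$$
A:Y\ge y_0(a_0-\sqrt2|A^\circ|)\ge c|X|^2.
$$

The general case follows by splitting off the trace of $X$ and using Young's inequality. ∎

The next lemma is the place where the shape of the octant enters.

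**Lemma 4.2 (an explicit subsolution).** *There are a closed convex cone $K\subset(0,\infty)^3\cup\{0\}$ and a function $\psi\in C^\infty((0,\infty)^3)$, homogeneous of degree $-1$, such that $\mathbf 1\in\operatorname{int}K$, the set $\omega:=\mathbb S^2\cap\operatorname{int}K$ is a smooth domain, and*

$$
\psi>0\ \text{ in }\omega,\qquad\psi=0\ \text{ on }\partial\omega,\qquad\sigma_2(D^2\psi)<0\ \text{ on }\overline\omega.
$$

*Proof.* With $\delta:=10^{-2}$ and $\varepsilon:=10^{-5}$, define

$$
\psi(p):=\frac{\gamma(t)}{|p|},\qquad t:=\log\frac{p_1p_2p_3}{|p|^3},\qquad\gamma(t):=\theta-\delta\theta^3-\varepsilon,\qquad\theta:=e^{t/2}\in(0,1).
$$

As a function of $\theta\in(0,1)$, $\gamma$ is increasing and has a single zero $\theta_0\in(\varepsilon,2\varepsilon)$. Put

$$
K:=\{p\ge0\mid(p_1p_2p_3)^{1/3}\ge\theta_0^{2/3}|p|\}.
$$

This cone is convex because the geometric mean is concave. The boundary of $\omega$ is smooth because $\nabla t$ vanishes only on the diagonal. It remains to check the sign of $\sigma_2$.

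Fix $p\in\overline\omega$ and set

$$
s:=\sum_ip_i^{-2},\qquad\Pi:=(p_1p_2p_3)^{-2}=\theta^{-4}=\sum_{i<j}p_i^{-2}p_j^{-2},\qquad a:=s-9,\qquad b:=\Pi-3s.
$$

The vector $n:=\nabla t=(p_i^{-1}-3p_i)_i$ is orthogonal to $p$, and $D^2t=-\operatorname{diag}(p_i^{-2})-3I+6pp^\top$. Let $B$ be the restriction of the quadratic form $\operatorname{diag}(p_i^{-2})$ to $p^\perp$. Then

$$
|n|^2=a,\qquad\operatorname{tr}B=s-3=a+6,\qquad\det B=\Pi\sum_ip_i^4=\Pi-2s=a+b+9,
$$

$$
n^\top(\operatorname{cof}B)n=|n|^2\operatorname{tr}B-\sum_i(p_i^{-2}-3)^2=2b.
$$

We have $D^2\psi\,p=2\gamma p-2\gamma'n$, and the restriction of $-D^2\psi$ to $p^\perp$ is

$$
W:=kI+\gamma'B-\gamma''nn^\top,\qquad k:=\gamma+3\gamma'.
$$

The above identities give

$$
\operatorname{tr}W=2k+\gamma'(a+6)-\gamma''a,\qquad\det W=k^2+k\gamma'(a+6)+\gamma'^2(a+b+9)-\gamma''(ka+2\gamma'b).
$$

Inserting this into $\sigma_2(D^2\psi)=\det W-2\gamma\operatorname{tr}W-4\gamma'^2a$, we find

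$$
\sigma_2(D^2\psi)=3(\gamma+6\gamma')(2\gamma'-\gamma)-\big[\gamma(\gamma'-\gamma'')+3\gamma'\gamma''\big]a+\gamma'(\gamma'-2\gamma'')b. \tag{4.1}
$$

Here $\gamma'=(\theta-3\delta\theta^3)/2$ and $\gamma''=(\theta-9\delta\theta^3)/4$, so that

$$
2\gamma'-\gamma=\varepsilon-2\delta\theta^3,\qquad\gamma'-2\gamma''=3\delta\theta^3.
$$

Since $\gamma\ge0$ on $\overline\omega$, the square bracket in (4.1) is at least $3\gamma'\gamma''\ge0.3\,\theta^2$. From $\Pi\le s^2/3$, we get

$$
\theta^2b=\sqrt\Pi-3s/\sqrt\Pi\le a/\sqrt3.
$$

The last term in (4.1) is thus at most $\delta\theta^2a$, and

$$
\sigma_2(D^2\psi)\le3(\gamma+6\gamma')(\varepsilon-2\delta\theta^3)-\tfrac14\theta^2a.
$$

If $2\delta\theta^3>\varepsilon$, the right-hand side is negative. Otherwise $\theta<1/10$, and the inequality of arithmetic and geometric means gives $a\ge3\theta^{-4/3}-9>48$. The first term is at most $12\theta^2$, because $0<\gamma+6\gamma'\le4\theta$ and $\varepsilon\le\theta$. So the right-hand side is again negative. ∎

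**Lemma 4.3 (the weight).** *There are smooth maps $A\colon\overline\omega\to\Gamma$ and $\vartheta\colon\overline\omega\to\mathbb R$, with $\vartheta>0$ in $\omega$ and $\vartheta=0$ on $\partial\omega$, such that $\mathcal A(p):=(\vartheta A)(p/|p|)$ satisfies $\sum_{i,j}\partial_i\partial_j\mathcal A_{ij}=0$ in $\operatorname{int}K$.*

*Proof.* Lemmas 4.1(ii) and 4.2, the convexity of $\Gamma$, and a partition of unity yield a smooth $A_0\colon\overline\omega\to\Gamma$ with $A_0:D^2\psi>0$. For $\tau\in[0,1]$, set $A_\tau:=(1-\tau)A_0+\tau I$ and

$$
L_\tau z:=A_\tau:D^2\hat z\big|_{\overline\omega},\qquad\hat z(p):=|p|^{-1}z(p/|p|).
$$

These are uniformly elliptic operators with smooth coefficients on $\overline\omega$, and $L_1$ is the Laplace–Beltrami operator. Let $L_\tau^*$ be the formal adjoint with respect to surface measure.

By the theory of the principal eigenvalue (see, e.g., [5]), there is exactly one $\lambda_\tau\in\mathbb R$ for which $-L_\tau^*\vartheta_\tau=\lambda_\tau\vartheta_\tau$ has a solution that is positive in $\omega$ and vanishes on $\partial\omega$. This solution is smooth on $\overline\omega$, and $\lambda_\tau$ depends continuously on $\tau$. We have $\lambda_1>0$, whereas

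$$
\lambda_0\int_\omega\vartheta_0\psi=-\int_\omega\vartheta_0L_0\psi<0.
$$

Hence $\lambda_\tau=0$ for some $\tau$. Put $A:=A_\tau$ and $\vartheta:=\vartheta_\tau$.

If $\varphi\in C_c^\infty(\operatorname{int}K)$, then $\int_0^\infty\varphi(rp)\,dr=\hat z(p)$ for some $z\in C_c^\infty(\omega)$. In polar coordinates,

$$
\int_K\mathcal A:D^2\varphi\,dp=\int_\omega\mathcal A(p):\int_0^\infty r^2(D^2\varphi)(rp)\,dr\,dS(p)=\int_\omega\vartheta L_\tau z\,dS=0.\qquad∎
$$

From now on, fix $r_0>0$ with $\mathbf 1+\overline B_{r_0}\subset\operatorname{int}K$.

**Lemma 4.4 (Hessian estimate under a gradient constraint).** *There is a constant $C$ such that all $w\in W^{2,\infty}(\mathbb T^3)$ with $\mathbf 1+\nabla w\in K$ satisfy*

$$
\int_{\{|\nabla w|\le r_0\}}|D^2w|^2\,dx\le C\int_{\{\mathbf 1+\nabla w\,\in\,\operatorname{int}K\}}(\Delta w)^2\,dx.
$$

*Proof.* The row-wise divergence of $\mathcal A$ is a divergence-free field on the convex set $\operatorname{int}K$. It is therefore a curl, that is, the row-wise divergence of a skew-symmetric matrix field $\mathcal S$. The rows of $\tilde{\mathcal A}:=\mathcal A-\mathcal S$ are divergence-free, so the forms

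$$
\alpha_i:=\tilde{\mathcal A}_{i1}\,dp_2\wedge dp_3+\tilde{\mathcal A}_{i2}\,dp_3\wedge dp_1+\tilde{\mathcal A}_{i3}\,dp_1\wedge dp_2
$$

are exact. Suppose first that $w$ is smooth and that $P:=\mathbf 1+\nabla w$ takes values in $\operatorname{int}K$. As $\operatorname{cof}D^2w$ is symmetric, Stokes' theorem gives

$$
\int_{\mathbb T^3}\mathcal A(P):\operatorname{cof}D^2w\,dx=\sum_{i=1}^3\int_{\mathbb T^3}dx_i\wedge P^*\alpha_i=0.
$$

For general $w$ and $0<\tau<1$, the values of $\mathbf 1+\tau\nabla w$ lie in a compact convex subset of $\operatorname{int}K$. By mollification, the identity holds for $\tau w$. Now let $\tau\to1$. The weight $\mathcal A$ is bounded and tends to zero at $\partial K\setminus\{0\}$, and $D^2w=0$ a.e. in $\{P=0\}$. Dominated convergence yields

$$
\int_{\{P\in\operatorname{int}K\}}\mathcal A(P):\operatorname{cof}D^2w\,dx=0.
$$

The claim follows from Lemma 4.1(i), since $\vartheta$ is bounded and $\vartheta(P/|P|)$ is bounded away from zero on $\{|\nabla w|\le r_0\}$. ∎

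### 4.2. Construction of barriers

**Proposition 4.5 (the endpoint in three dimensions).** *For $d=3$, the exponent $q=2$ is admissible, and hence so is every $q\ge2$.*

*Proof.* Let $0\le h\in C^\infty(\mathbb T^3)$.

*Step 1: an auxiliary problem.* We construct $0\ge w\in W^{2,\infty}(\mathbb T^3)$ with

$$
\mathbf 1+\nabla w\in K,\qquad\nu:=\Delta w-w-h\ge0,\qquad\nu=0\ \text{ a.e. in }\{\mathbf 1+\nabla w\in\operatorname{int}K\} \tag{4.2}
$$

by penalization, cf. [9]. The function $H(\xi):=\operatorname{dist}(\mathbf 1+\xi,K)$ is convex and Lipschitz continuous with $H(0)=0$. For $k\in\mathbb N$, consider

$$
\Delta w_k-w_k=h+kH(\nabla w_k)\quad\text{in }\mathbb T^3.
$$

The maximum principle gives $-\|h\|_{L^\infty}\le w_k\le0$. With this bound, a solution $w_k\in C^2(\mathbb T^3)$ is obtained in the standard way from elliptic estimates and the Leray–Schauder theorem.

The gradients of two functions agree at an extremum of their difference. This shows that $w_{k+1}\le w_k$ and that $h\mapsto w_k$ is nonexpansive in $L^\infty$. Next, let a bar denote the average of the translates of a function by $\xi$ and $-\xi$. By convexity, $\Delta\bar w_k-\bar w_k\ge\bar h+kH(\nabla\bar w_k)$, and the same comparison gives

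$$
\bar w_k-w_k\le\|\bar h-h\|_{L^\infty}\le C_h|\xi|^2.
$$

Thus $D^2w_k$ is bounded from above, uniformly in $k$. Since also $\Delta w_k\ge-\|h\|_{L^\infty}$, both $D^2w_k$ and $kH(\nabla w_k)$ are bounded in $L^\infty$. The sequence $w_k$ therefore converges in $C^1$ and weakly-$\star$ in $W^{2,\infty}$ to a solution $w$ of (4.2). The map $h\mapsto w$ is again nonexpansive in $L^\infty$.

*Step 2: an a priori estimate.* Set

$$
\lambda:=-\int w=\int(h+\nu),
$$

and suppose that $\lambda\le1$. In this step, constants do not depend on $h$.

Since $w$ is periodic and $\nabla w\ge-\mathbf 1$, its oscillation is at most $3$. The Green function of $1-\Delta$ on $\mathbb T^3$ is square integrable. Using these two facts and testing $\Delta w-w=h+\nu$ with $-w$, we obtain

$$
\|w\|_{L^\infty}\le4,\qquad\|w\|_{L^2}\le C\lambda,\qquad\|\nabla w\|_{L^2}^2\le4\lambda. \tag{4.3}
$$

The Lipschitz function $\zeta:=\min(1,|\nabla w|/r_0)$ equals one a.e. in $\{\nu\ne0\}$ and satisfies $\|\zeta\|_{L^2}\le C\lambda^{1/2}$. By Lemma 4.4 and (4.2),

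$$
\|\nabla\zeta\|_{L^2}\le C\|h+w\|_{L^2}\le C(\|h\|_{L^2}+\lambda).
$$

It follows that

$$
\int\nu=\int\zeta\nu\le-\int(\nabla\zeta\cdot\nabla w+\zeta w)\le C(\|h\|_{L^2}+\lambda)\lambda^{1/2}.
$$

Hence there is an absolute constant $C_0\ge1$ such that

$$
\lambda\le1\quad\Longrightarrow\quad\lambda\le C_0\|h\|_{L^2}+C_0\lambda^{3/2}. \tag{4.4}
$$

*Step 3: conclusion.* Put $\lambda_*:=1/(4C_0^2)$ and assume $\|h\|_{L^2}\le\lambda_*/(4C_0)$. The number $\lambda$ associated with $\tau h$ depends continuously on $\tau\in[0,1]$ and vanishes for $\tau=0$. By (4.4), it never equals $\lambda_*$. Thus (4.3) holds for $h$.

The function $\phi:=w+\ell+8e^{x_1}$ is then monotone on $B_{1/2}$, is bounded there by an absolute constant, and satisfies $\Delta\phi\ge h$. Every $0\le h\in C_c^\infty(B_{1/2})$ extends periodically and can be scaled to meet the smallness condition. Lemma 2.3(i) completes the proof. ∎

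## 5. Lipschitz continuity and directional differentiability of the solution maps

We now return to (Q). Monotone barriers are useful because they can be moved through $\Theta$, whatever $\kappa$ and $c_0$ are.

**Lemma 5.1 (comparison).** *Let $\overline\Omega\subset B_R$ and $u,v\in H^{-1}_+(\Omega)$. Suppose that $0\le b\in C(\overline B_R)\cap H^1(\Omega)$, that $-b$ is monotone, and that $-\Delta b\ge v-u$ in $\Omega$. Then $m(v)\le m(u)+b$ and $M(v)\le M(u)+b$.*

*Proof.* Let $z\in L^2_+(\Omega)$. Since $b(x+\xi)\le b(x)$ for $\xi\ge0$, we have $\Theta(z+b)\le\Theta(z)+b$. Set

$$
y_1:=T_v(z+b),\qquad y_2:=T_u(z),\qquad\varphi:=(y_1-y_2-b)^+.
$$

Then $\varphi\in H_0^1(\Omega)$, because $\varphi\in H^1(\Omega)$ and $0\le\varphi\le y_1$. The functions $y_1-\varphi$ and $y_2+\varphi=\max(y_2,y_1-b)$ are admissible in the variational inequalities for $y_1$ and $y_2$, respectively. Adding these inequalities and using the monotonicity of $f$, we get

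$$
\int_\Omega\nabla(y_1-y_2)\cdot\nabla\varphi\le\langle v-u,\varphi\rangle\le\int_\Omega\nabla b\cdot\nabla\varphi.
$$

Thus $\varphi=0$, which means

$$
T_v(z+b)\le T_u(z)+b.
$$

The choice $z=m(u)$ and Proposition 2.1 give $m(v)\le m(u)+b$. For $z=(M(v)-b)^+$, we obtain $M(v)\le T_v(z+b)\le T_u(z)+b$. As $T_u(z)\ge0$, this yields $z\le T_u(z)$ and hence $z\le M(u)$. ∎

**Theorem 5.2 (global Lipschitz continuity of $m$ and $M$).** *Let $q$ satisfy (1.2) or, more generally, be admissible. Then all $u,v\in H^{-1}_+(\Omega)$ with $u-v\in L^q(\Omega)$ satisfy*

$$
\|m(u)-m(v)\|_{L^\infty(\Omega)}+\|M(u)-M(v)\|_{L^\infty(\Omega)}\le C\operatorname{diam}(\Omega)^{2-d/q}\,\|u-v\|_{L^q(\Omega)},
$$

*where $C$ depends only on $d$ and $q$.*

*Proof.* The exponents in (1.2) are admissible by Propositions 3.2 and 4.5. After a translation, $\overline\Omega\subset B_R$ with $R=2\operatorname{diam}(\Omega)$. Apply Lemma 2.3(ii) with $h=v-u$ and Lemma 5.1 with $b=a-\phi$. Letting $a\downarrow\rho(v-u)$, we arrive at

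$$
m(v)\le m(u)+2\rho(v-u),\qquad M(v)\le M(u)+2\rho(v-u). \tag{5.1}
$$

By scaling, $\rho(v-u)\le CR^{2-d/q}\|v-u\|_{L^q}$. It remains to exchange $u$ and $v$. ∎

Compared with [6, Theorem 6.6], the estimate is global and needs neither a positive lower bound nor an upper bound on the right-hand sides. For $d=1$, the same proof works for all $q\ge1$, with the barrier $\phi(x)=\int_\Omega(x-t)^+|h(t)|\,dt$.

**Corollary 5.3 (Hadamard directional differentiability of $M$).** *Let $q$ satisfy (1.2) and let $u\in H_+^{-1}(\Omega)$. Let $h$ belong to the $L^q$-closure of*

$$
\mathcal R:=\{k\in L^q(\Omega)\mid u+\tau k\ge0\text{ for some }\tau>0\}.
$$

*Then there is an $M'(u;h)\in L^\infty(\Omega)$ such that*

$$
\frac{M(u+\tau_nh_n)-M(u)}{\tau_n}\to M'(u;h)
$$

*in $L^s(\Omega)$ for all $s<\infty$ and weakly-$\star$ in $L^\infty(\Omega)$, whenever $\tau_n\to0^+$, $h_n\to h$ in $L^q(\Omega)$, and $u+\tau_nh_n\ge0$.*

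*Proof.* We combine concavity and Lipschitz continuity as in [6, Corollary 4.4]. For $k\in\mathcal R$, the difference quotients in direction $k$ converge a.e. by Proposition 2.1 and are bounded in $L^\infty$ by Theorem 5.2. They thus converge in every $L^s$, $s<\infty$. By Theorem 5.2, the limit $k\mapsto M'(u;k)$ is Lipschitz continuous from $L^q$ into $L^\infty$, and so it extends to the closure of $\mathcal R$. The same theorem gives

$$
\limsup_{n\to\infty}\Big\|\frac{M(u+\tau_nh_n)-M(u)}{\tau_n}-M'(u;h)\Big\|_{L^s}\le C\|h-k\|_{L^q}\qquad\forall k\in\mathcal R.
$$

Now let $k\to h$. The weak-$\star$ convergence follows from the $L^\infty$-bound. ∎

**Corollary 5.4 (complete continuity of $M$).** *Let $q$ satisfy (1.2). If $0\le u_n\rightharpoonup u$ in $L^q(\Omega)$, then $M(u_n)\to M(u)$ in $H_0^1(\Omega)$.*

*Proof.* We first show that $\varepsilon_n:=2\rho(u-u_n)\to0$. Any sequence $G_n\in\mathcal G_{2R}$ has, within every subsequence, a further subsequence that converges to some $G$ strongly in $L^1$ and weakly in $L^{q'}$. Along it, $\min(G_n,k)\to\min(G,k)$ in $L^{q'}$ for each $k>0$. Since $u_n\ge0$,

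$$
\limsup_{n\to\infty}\int_\Omega G_n(u-u_n)\le\int_\Omega(G-\min(G,k))u.
$$

The right-hand side tends to zero as $k\to\infty$, which proves the claim.

Put $y_n:=M(u_n)$ and $y:=M(u)$. By (5.1), $y_n\ge y-\varepsilon_n$, and by (2.1), $y_n$ is bounded in $H_0^1(\Omega)$. Every weak accumulation point $z$ thus satisfies $z\ge y$. By Mazur's lemma, convex combinations of the pairs $(u_n,y_n)$ converge strongly to $(u,z)$. The concavity of $M$ and Theorem 5.2 then give $z\le y$. Hence $y_n\rightharpoonup y$.

Finally, $z_n:=(y-\varepsilon_n)^+$ converges to $y$ in $H_0^1(\Omega)$ and satisfies $z_n\le y_n\le\Theta(y_n)$. Testing the QVI for $y_n$ with $z_n$ yields

$$
\|\nabla(y_n-z_n)\|_{L^2}^2\le\langle\Delta z_n-f(y_n)+u_n,\,y_n-z_n\rangle.
$$

The first factor converges strongly in $H^{-1}(\Omega)$, since $L^q(\Omega)$ embeds compactly into this space. The second converges weakly to zero. ∎

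In particular, for $d=2,3$, the direct method shows that $j(M(u))+\|u\|_{L^2}^2$ attains its minimum over every nonempty closed convex subset of $L^2_+(\Omega)$, provided $j\colon H_0^1(\Omega)\to\mathbb R$ is continuous and bounded below. No compactness of the set of controls in $L^\infty(\Omega)$ is needed.

## 6. Counterexamples and optimality of the exponents

### 6.1. Tubes and corners

**Proposition 6.1 (necessary conditions).** *If $q$ is admissible, then $q\ge d-1$ and $q>3/2$.*

*Proof.* Write $x=t\mathbf 1/\sqrt d+x'$ with $x'\perp\mathbf 1$. Choose nonzero test functions $\eta(t)\ge0$ and $\beta(x')\ge0$ supported in $\{|t|<1/2\}$ and $\{|x'|<1/2\}$. Let $\tilde\eta,\tilde\beta$ be test functions of the same kind that equal one on the supports of $\eta,\beta$. For $0<r\le1$, set

$$
G_r:=r^{2-d}\eta(t)\beta(x'/r),\qquad J_r:=\nabla G_r+a\,r^{1-d}\tilde\eta(t)\tilde\beta(x'/r)\mathbf 1.
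$$

Then $J_r\ge0$ for a sufficiently large $a$ independent of $r$. The $L^1$-norm of

$$
\operatorname{div}J_r-\Delta G_r=a\sqrt d\,r^{1-d}\tilde\eta'(t)\tilde\beta(x'/r)
$$

does not depend on $r$, whereas $\|G_r\|_{L^{q'}}=c\,r^{1-(d-1)/q}$. Admissibility thus forces $q\ge d-1$.

It remains to show $q>3/2$ for $d=2$. In polar coordinates, the function

$$
W:=r^{-2/3}\sin(2\theta/3+\pi/3)
$$

is positive and harmonic in $\Sigma:=\{-\pi/2<\theta<\pi\}$ and vanishes on the two negative half-axes. Take $0\le\eta\in C_c^\infty(B_1)$ with $\eta=1$ on $B_{1/2}$.

For $0\le h\in C_c(B_1)$, Lemma 2.3(ii) provides a smooth monotone $\phi$ with $\Delta\phi\ge h$ and $|\phi|\le C\|h\|_{L^q}$ in $B_1$. We may assume $\phi(0)=0$. Apply Green's formula on $\Sigma\setminus B_\varepsilon$. The terms on the circular arc are $O(\varepsilon^{1/3})$, so that

$$
\int_\Sigma\eta Wh\le\int_\Sigma\eta W\Delta\phi=\int_\Sigma\phi\,\Delta(\eta W)-\int_{\partial\Sigma}\eta\phi\,\partial_nW.
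$$

On $\partial\Sigma$, both $\phi$ and the outer normal derivative $\partial_nW$ are nonpositive. Moreover, $\Delta(\eta W)$ is bounded in $\Sigma$. The right-hand side is therefore at most $C\|h\|_{L^q}$. Hence $W\in L^{q'}(\Sigma\cap B_{1/2})$, which means $q'<3$. ∎

### 6.2. A single problem that detects all nonadmissible exponents

Finally, we show that these obstructions actually occur in (Q). We write $M_\kappa$ to indicate the fixed cost.

**Theorem 6.2 (failure of Lipschitz stability).** *Let $\Omega=B_1$ and $c_0(\xi)=|\xi_1|+\dots+|\xi_d|$. There are $\lambda>0$ and a strictly positive $u\in C^\infty(\overline\Omega)$ such that the following holds for $f(s)=\lambda s$. Suppose that there are $C,r>0$ and numbers $0\le\kappa_n\to0$ (possibly all zero) with*

$$
\|M_{\kappa_n}(v)-M_{\kappa_n}(u)\|_{L^1(\Omega)}\le C\|v-u\|_{L^q(\Omega)}
$$

*for all $n$ and all positive $v\in C^\infty(\overline\Omega)$ with $\|v-u\|_{L^\infty}\le r$. Then $q$ is admissible. In particular, $q\ge d-1$ and $q>3/2$.*

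*Proof.* Choose $y_0\in C^\infty(\overline\Omega)$ with $|\nabla y_0|\le1$ that is positive in $\Omega$, equals a constant $a$ on $B_{1/2}$, and equals a positive multiple of $1-|x|^2$ near $\partial\Omega$. Let $\beta:=(\varepsilon-|x|)^+$ with $0<\varepsilon<\min(a,1/4)$, and let $z$ be a sufficiently fine radial mollification of $\max(-\beta,\min(\beta,-\ell))$. Then

$$
z\in C_c^\infty(B_{1/2}),\qquad|z|<a,\qquad\nabla z\ge-\mathbf 1,\qquad z=-\ell\ \text{ on some ball }B_{2R}.
$$

The function $y:=y_0+z$ is positive in $\Omega$, and $y+\ell$ is monotone in $\Omega$ and constant on $B_{2R}$. For large $\lambda$, the function $u:=-\Delta y+\lambda y$ is strictly positive on $\overline\Omega$. The monotonicity of $y+\ell$ gives $y\le\Theta(y)$, so $y$ solves (Q) for every $\kappa\ge0$. By (2.1) and the maximum principle, $y=M_\kappa(u)$.

Let $0\le h\in C_c^\infty(B_R)$, and choose $\tau>0$ so small that the hypothesis applies to $v:=u-\tau h$. By (2.1), a subsequence of $y_n:=M_{\kappa_n}(v)$ converges weakly in $H_0^1(\Omega)$ to some $\tilde y$ with $-\Delta\tilde y+\lambda\tilde y\le v$. In particular, $\tilde y\le y$. Moreover,

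$$
y_n(x)\le\kappa_n+\ell(\xi)+y_n(x+\xi)
$$

for a.e. pair $(x,\xi)$ with $\xi\ge0$ and $x,x+\xi\in\Omega$. In the limit, $\tilde y+\ell$ is monotone.

The function $\phi:=(\tilde y-y)/\tau$ is therefore nonpositive and monotone on $B_{2R}$, and

$$
\Delta\phi\ge h+\lambda\phi,\qquad\|\phi\|_{L^1(\Omega)}\le C\|h\|_{L^q}.
$$

For a.e. $x\in B_R$, the value $\phi(x)$ is at least the mean of $\phi$ over $\{x-\xi\mid\xi\ge0,\ |\xi|<R\}$. Thus $\|\phi\|_{L^\infty(B_R)}\le C\|h\|_{L^q}$. After adding a fixed multiple of $\|h\|_{L^q}e^{x_1}$ to $\phi$, we are in the situation of Lemma 2.3(i). ∎

Theorems 5.2 and 6.2 show that (1.1) is equivalent to the admissibility of $q$. The remaining endpoint $q=d-1$, $d\ge4$, is thus exactly the question of whether $\mathcal G_1$ is bounded in $L^{(d-1)/(d-2)}$. Note also that Theorem 6.2 concerns $\kappa=0$ and estimates that are uniform as $\kappa\to0$. It does not exclude smaller exponents for a fixed $\kappa>0$ or for other special choices of $f$ and $c_0$.

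## References

[1] A. Alphonse, M. Hintermüller, and C. N. Rautenberg, *Stability of the solution set of quasi-variational inequalities and optimal control*, SIAM J. Control Optim., 58 (2020), pp. 3508–3532.

[2] A. Alphonse, M. Hintermüller, C. N. Rautenberg, and G. Wachsmuth, *Minimal and maximal solution maps of elliptic QVIs of obstacle type: Lipschitz stability, differentiability and optimal control*, arXiv:2312.13879.

[3] K. Astala, T. Iwaniec, and G. Martin, *Pucci's conjecture and the Alexandrov inequality for elliptic PDEs in the plane*, J. Reine Angew. Math., 591 (2006), pp. 49–74.

[4] A. Bensoussan and J.-L. Lions, *Impulse Control and Quasi-Variational Inequalities*, Gauthier-Villars, 1984.

[5] H. Berestycki, L. Nirenberg, and S. R. S. Varadhan, *The principal eigenvalue and maximum principle for second-order elliptic operators in general domains*, Comm. Pure Appl. Math., 47 (1994), pp. 47–92.

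[6] C. Christof and G. Wachsmuth, *Lipschitz stability and Hadamard directional differentiability for elliptic and parabolic obstacle-type quasi-variational inequalities*, SIAM J. Control Optim., 60 (2022); numbering as in arXiv:2105.05895.

[7] H. Dong and N. V. Krylov, *Aleksandrov's estimates for elliptic equations with drift in Morrey spaces containing $L_d$*, arXiv:2103.03955.

[8] P. L. Duren, *Theory of $H^p$ Spaces*, Academic Press, 1970.

[9] L. C. Evans, *A second order elliptic equation with gradient constraint*, Comm. Partial Differential Equations, 4 (1979), pp. 555–572.

[10] E. B. Fabes and D. W. Stroock, *The $L^p$-integrability of Green's functions and fundamental solutions for elliptic and parabolic equations*, Duke Math. J., 51 (1984), pp. 997–1016.

[11] A. Guerra, B. Raiţă, and M. Schrecker, *Compensation phenomena for concentration effects via nonlinear elliptic estimates*, arXiv:2112.10657.

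[12] B. Hanouzet and J.-L. Joly, *Convergence uniforme des itérés définissant la solution d'une inéquation quasi variationnelle abstraite*, C. R. Acad. Sci. Paris Sér. A, 286 (1978), pp. 735–738.

[13] N. V. Krylov, *On estimates of the maximum of a solution of a parabolic equation and estimates of the distribution of a semimartingale*, Math. USSR-Sb., 58 (1987), pp. 207–221.

[14] N. V. Krylov, *On stochastic Itô processes with drift in $L_d$*, arXiv:2001.03660.

[15] T. G. Kurtz and R. H. Stockbridge, *Stationary solutions and forward equations for controlled and singular martingale problems*, Electron. J. Probab., 6 (2001).

[16] H. Lewy, *On the non-vanishing of the Jacobian of a homeomorphism by harmonic gradients*, Ann. of Math., 88 (1968), pp. 518–529.
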